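\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newcommand\R{{\mathbf R}}
\newcommand\C{{\mathbf C}}
\newcommand\F{{\mathbf F}}
\renewcommand\P{{\mathbf P}}
\newcommand\W{{\mathcal W}}
\newcommand\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Eigenvalue Crossings of Random Perturbations of Matrix Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N_n$ be a random symmetric matrix whose entries above the diagonal are independent copies of a fixed non-constant real random variable, such as a random sign. Let $M(s)$ be a deterministic real symmetric matrix, of any norm, that is a polynomial of degree at most $\exp(n^c)$ in a fixed number of real parameters. For a small $c>0$ and large $n$, we show that with probability at least $1-\exp(-n^c)$ the eigenvalue multiplicities of $M(s)+N_n$ obey the full von Neumann--Wigner codimension count for all $s$ at once. In particular, eigenvalues never cross in a one-parameter family, and every crossing in a two-parameter family is conical. We deduce this from a joint transversality theorem for any fixed number of eigenvalues, which has a Hermitian version as well. The main tool is an analogue of Sard's theorem for sufficiently non-degenerate quadratic polynomials in discrete random variables.
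\end{abstract}

\maketitle

\section{Introduction}

The question of whether a discrete random matrix has distinct eigenvalues came out of work on graph isomorphism \cite{BGM}. Tao and Vu \cite{TV} answered it, and Nguyen, Tao and Vu \cite{NTV} bounded the gaps of $M+N_n$, where $N_n$ is random and $M$ is a deterministic symmetric matrix of polynomial norm. For $M=0$ and subgaussian entries, Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} showed that a repeated eigenvalue is exponentially unlikely. Luh, Vogel and Yu proved tail bounds for the gaps when $M$ is much larger, with the following consequence.

\begin{theorem}[\cite{LVY}]\label{thm:LVY}
Let $N_n$ be a random symmetric matrix with i.i.d.\ centered subgaussian entries of variance one, and let $M$ be symmetric with $\|M\|\le\exp(n^{1/16})$. Then the eigenvalues of $M+N_n$ are distinct with probability at least $1-\exp(-n^{2/15})$.
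\end{theorem}

Behind these results lies a broader question: does discrete noise put a spectrum in general position as well as Gaussian noise does? For Gaussian noise, simplicity is only the first case of a rule of von Neumann and Wigner \cite{vNW}. The real symmetric matrices with eigenvalue multiplicities $k_1,k_2,\dots$ have codimension $\sum_j(k_j(k_j+1)/2-1)$. By Sard's theorem, a Gaussian perturbation of a smooth family is almost surely transverse to all these sets. For example, the eigenvalues of $sM+N_n$ then stay distinct for \emph{every} real $s$. (See \cite{SZ} for the complex crossings of Gaussian pencils.)

For random signs there are finitely many outcomes, so Sard's theorem gives nothing. The tail bounds of \cite{LVY} concern one value of $s$ at a time, and they deteriorate as $\|sM\|$ grows. In this paper we prove the whole rule for every non-constant entry distribution, with no condition on the norm.

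\begin{definition}
Fix a non-constant real random variable $\xi$. A \emph{symmetric noise matrix} $N_n$ is an $n\times n$ real symmetric matrix whose entries above the diagonal are independent copies of $\xi$. In a \emph{Hermitian noise matrix}, the real and imaginary parts of these entries are independent copies of $\xi$. In both cases the diagonal is real, independent of the other entries, and otherwise arbitrary. We put $\beta(k)=k(k+1)/2$ in the symmetric case and $\beta(k)=k^2$ in the Hermitian case.
\end{definition}

Sign matrices and adjacency matrices of Erd\H{o}s--R\'enyi graphs of fixed density are examples. No moments are assumed.

\begin{theorem}\label{thm:main}
For each $p\ge0$ there is $c>0$ such that the following holds for $n\ge n_0(p,\xi)$. Let $N_n$ be a symmetric (or Hermitian) noise matrix. Let $M$ be a polynomial map of degree at most $\exp(n^c)$ from $\R^p$ to the real symmetric (or Hermitian) matrices. With probability at least $1-\exp(-n^c)$, for every $s\in\R^p$ the multiplicities $k_1,k_2,\dots$ of the distinct eigenvalues of $M(s)+N_n$ satisfy
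\begin{equation}\label{eq:count}
\sum_j\big(\beta(k_j)-1\big)\le p.
\end{equation}
On the same event, the set of $s$ with a given list of multiplicities is empty or is a submanifold whose codimension is the left side of \eqref{eq:count}.
\end{theorem}

The two smallest cases are the classical ones.

\begin{corollary}\label{cor:cross}
In the setting of Theorem \ref{thm:main}, the following hold with probability at least $1-\exp(-n^c)$.
\begin{enumerate}[(a)]
\item If $p\le1$ (or $p\le2$ in the Hermitian case), then $M(s)+N_n$ has simple spectrum for every $s$.
\item If $p=2$ (or $p=3$), then the spectrum is simple except at finitely many points $s_0$. At each of them exactly two eigenvalues meet, and their gap is of order $|s-s_0|$ as $s\to s_0$.
\end{enumerate}
\end{corollary}

Both statements follow from a more general theorem, which allows complex parameters and algebraic constraints among the eigenvalues. For a subspace $K\subset\C^n$, let $\mathcal F(K)$ be the space of symmetric bilinear forms on $K$ in the symmetric case, and of sesquilinear forms in the Hermitian case. Its complex dimension is $\beta(\dim K)$. A matrix $A$ defines the form $A|_K$ by $v^TAw$ or $v^*Aw$ respectively. We write $T_tV$ for the Zariski tangent space of a variety $V$.

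\begin{theorem}\label{thm:trans}
For all $d,r\ge1$ there is $c>0$ such that the following holds for $n\ge n_0(d,r,\xi)$. Let $N_n$ be a noise matrix of either kind. Let $V\subset\C^d$ be a variety, and let $M:\C^d\to\C^{n\times n}$ and $\lambda_1,\dots,\lambda_r:\C^d\to\C$ be polynomial maps, all of degree at most $\exp(n^c)$. In the symmetric case assume $M^T=M$. Put
\[
H_j(t)=M(t)+N_n-\lambda_j(t)I,\qquad K_j(t)=\ker H_j(t).
\]
Call $t\in V$ \emph{admissible} if the $\lambda_j(t)$ are distinct and, in the Hermitian case, the $H_j(t)$ are Hermitian. With probability at least $1-\exp(-n^c)$, at every admissible $t$ the map
\begin{equation}\label{eq:trans}
T_tV\to\bigoplus_{j=1}^r\mathcal F(K_j(t)),\qquad \tau\mapsto\big(\partial_\tau H_j(t)|_{K_j(t)}\big)_{j}
\end{equation}
is onto, and $\sum_j\beta(\dim K_j(t))\le\dim V$.
\end{theorem}

The last inequality is sharp. If $M(t)$ ranges over the matrices supported on a $k\times k$ corner, then corank $k$ is attained whenever the complementary minor of $N_n$ is invertible. The theorem also says something about the gaps of a single matrix.

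\begin{corollary}\label{cor:relations}
For each $r$ there is $c>0$ such that the following holds for large $n$. Let $M$ be any real symmetric matrix, $N_n$ a symmetric noise matrix, and $P$ a nonzero polynomial in $r$ variables of degree at most $\exp(n^c)$. With probability at least $1-\exp(-n^c)$, the spectrum of $M+N_n$ is simple and $P$ vanishes at no $r$-tuple of distinct eigenvalues. In particular, with a probability of the same form, the $\binom n2$ distances between eigenvalues are distinct, and so are the singular values.
\end{corollary}

For $M=0$ and subgaussian entries, simplicity of the singular values was conjectured by Vu and is proved in \cite{SV}. Liang, Yu and Yu \cite{LYY} recently obtained exponential corank bounds that allow any one fixed real shift. We know of no earlier proof of Corollary \ref{cor:cross}(a) for sign noise and a general pencil $sM+N_n$.

Our results concern exact coincidences and give no numerical lower bound on the gaps. The exponent $c$ is small. Thus for $p=0$ we remove the hypotheses of Theorem \ref{thm:LVY} on the norm and the moments, but do not recover its exponent.

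\section{Proof Strategy}

Delete a bounded number of rows and columns from $H_j(t)$ so that what remains is invertible. The Schur complement is then quadratic in the deleted random entries $x$. We will see that a failure of \eqref{eq:trans} produces a solution of
\[
f(x,u)=0,\qquad d_uf(x,u)=0.
\]
Here $f$ is a scalar polynomial, quadratic in $x$, and $u$ lies in a variety $U$ of bounded dimension $q$. For fixed $u$ this is a quadratic Littlewood--Offord problem. The difficulty is that $u$ depends on $x$, and without a norm bound there is no useful net for it.

We instead lower the dimension of the set in which $u$ can lie. Write $x=(y,z)$, with $y$ short. The $q+1$ equations depend on $z$ only through a few linear forms and $q+1$ quadratics, and we adjoin these to $u$ as new coordinates. For each $y$, the isolated solutions essentially lift to a set of codimension $q+1$. The sets belonging to $s$ samples of $y$ lie on a hypersurface of degree about $s^{1/(q+1)}$. Polynomials of that degree on $U$ form a space of dimension about $s^{q/(q+1)}$, which is much less than $s$. So the solutions for a fresh sample of $y$ are likely to lie on the same hypersurface, and we can induct on $q$. This is done in Section \ref{sec:sard}.

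The hypersurface must pull back to a proper subset of $U$. For this we need that $f(\cdot,u)$ is not an algebraic function of a few linear forms. That follows from the lack of additive structure in sums of approximate eigenvectors, which we prove for the whole family in Sections \ref{sec:null} and \ref{sec:eigen}.

Several ideas come from earlier work. Lifting tangencies and then interpolating is the method of Ellenberg, Solymosi and Zahl \cite{ESZ} for plane curves. Interpolating through a random sample goes back to Guth and Katz \cite{GuK}. The comparison with a lazy walk is in the manner of \cite{KKS}, the use of sumset growth is due to Hal\'asz \cite{Hal}, and describing a vector through a short subvector follows the spirit of \cite{CMMM,CJMSr}. Restricting to a few columns to obtain independent rows is used in \cite{Ver,LVY}, and our decoupling is a variant of that in \cite{CTV}. Littlewood--Offord problems for varieties of fixed dimension and degree are studied in \cite{FKS,GK}; here both must grow with $n$.

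\section{Auxiliary Results}

Throughout, $n$ is large. Implied constants, and the positive constant $c'$, may depend on $d,r,p$ and $\xi$. Degree bounds such as $D$ are at least one. Once the conditioned variables are fixed, the events below are constructible conditions on the remaining variables, so they are measurable.

\subsection{Degrees of Varieties}
Varieties are affine, are defined over an algebraically closed field of characteristic zero, and may be reducible. The degree is the sum of the degrees of the components. We use the following facts; see \cite{Hei} for (D1)--(D3), \cite{Cha} for (D4) and \cite{RBG} for (D5).
\begin{enumerate}[(D1)]
\item $\deg(W\cap W')\le\deg W\cdot\deg W'$.
\item The closure of the image of $W$ under an affine map has degree at most $\deg W$.
\item $W$ is the common zero set of polynomials of degree at most $\deg W$.
\item If $W$ is irreducible of dimension $q$, the restrictions to $W$ of the polynomials of degree at most $R$ form a space of dimension between $\binom{R+q}q$ and $\deg W\binom{R+q}q$.
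\item A list of $m$ polynomials of degree at most $D$ in $p$ variables has at most $(mD+1)^p$ patterns of zero and nonzero values.
\end{enumerate}

\begin{lemma}\label{lem:chart}
Let $W\subset\C^m$ be irreducible of dimension $q$, and let the coordinates $z_1,\dots,z_q$ be algebraically independent on $W$. There is a polynomial $\delta_W$, not identically zero on $W$, such that $W$ is smooth with local coordinates $z_1,\dots,z_q$ wherever $\delta_W\ne0$. The fields $\delta_W\,\partial/\partial z_i$ on $W$ are restrictions of polynomial vector fields. All these polynomials have degree at most $m\deg W$.
\end{lemma}

\begin{proof}
For $j>q$ let $\phi_j(z_1,\dots,z_q,z_j)$ be the irreducible relation that holds on $W$. It has degree at most $\deg W$ by (D2), and $\partial_j\phi_j$ does not vanish identically on $W$. Take $\delta_W=\prod_{j>q}\partial_j\phi_j$ and apply the implicit function theorem. The fields are $\delta_W\big(\partial_i-\sum_{j>q}(\partial_i\phi_j/\partial_j\phi_j)\partial_j\big)$.
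\end{proof}

\subsection{Anti-concentration of Linear Forms}
Let $\nu\in(0,1/4]$ be a small constant depending on $\xi$. Let $\zeta_i$ be independent, equal to each of $\pm1$ with probability $\nu/2$, and zero otherwise. For a complex vector $v$ put
\[
\phi_v(a)=\P\Big(\sum_i\zeta_iv_i=a\Big),\qquad \rho(v)=\phi_v(0).
\]
Let $\chi$ be a Haar-random character of the discrete group $\C$, and put $\sigma(a)=\frac12|1-\chi(a)|^2$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\phi_v(a)=\mathbf E_\chi\,(1-\sigma(a))\prod_i\big(1-\nu\sigma(v_i)\big).
\end{equation}
Hence $\rho(v)\le\rho(v_T)$ for every subvector $v_T$, and $\rho(v)\le1-\nu$ when $v\ne0$. Clearly $\rho(v_T)\ge e^{-|T|}$, and $\rho$ is unchanged when $v$ is multiplied by a nonzero scalar.

\begin{lemma}\label{lem:rho}
(a) If the $x_i$ are independent, each distributed as $\xi$ or as $-\xi$, then $\P(\sum_ix_iv_i=a)\le\rho(v)$ for all $v$ and $a$.

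(b) For vectors of equal length, $\min\{\rho(v),\rho(w)\}\le\rho(v+w)^{1/8}$.
\end{lemma}

\begin{proof}
(a) The signs can be absorbed into $v$. If $\xi$ has a non-atomic part, take $\nu$ at most its mass. The probability is then at most $(1-\nu)^{|\operatorname{supp}v|}\le\rho(v)$. Otherwise $\xi$ is countably supported, and for small $\nu$ it has two atoms $b,b'$ of mass at least $2\nu$. Since $|1+\chi|/2\le1-\sigma/4$, we get $|\mathbf E_\xi\,\chi(\xi v_i)|\le1-\nu\sigma((b-b')v_i)$. Now use Fourier inversion.

(b) Since $\sigma(a+b)\le2\sigma(a)+2\sigma(b)$ and $\nu\sigma\le1/2$,
\[
(1-\nu\sigma(a))(1-\nu\sigma(b))\le e^{-\nu\sigma(a+b)/2}\le(1-\nu\sigma(a+b))^{1/4}.
\]
By \eqref{eq:fourier} and Jensen's inequality, the concatenation $(v,w)$ satisfies $\rho(v)\rho(w)\le\rho((v,w))\le\rho(v+w)^{1/4}$.
\end{proof}

\begin{definition}
Put $j_0=\lceil4/\nu\rceil$ and $\kappa=\nu/(2j_0^2)$. An index $i\notin T$ is \emph{new} for $(v,T)$ if $\rho(v_{T\cup\{i\}})\le(1-\kappa)\rho(v_T)$. For an integer $h$, a vector $v\in\C^n$ is \emph{$h$-poor} if every $T$ with $|T|\le h$ has at least $n/h^3$ new indices.
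\end{definition}

Adding new indices one at a time shows that an $h$-poor vector has $\rho(v)\le(1-\kappa)^h$.

\subsection{Counting Lemmas}
The first lemma limits the coordinates that are not new.

\begin{lemma}\label{lem:periods}
Let $\Pi=\{a:\phi_{v_T}(a)\ge(1-\kappa/\nu)\rho(v_T)\}$. If $i\notin T$ is not new, then $v_i\in\Pi$; in particular $v_i=\eps\cdot v_T$ for some $\eps\in\{0,\pm1\}^T$. If $v_T\ne0$, then $|\Pi|\,\rho(v_T)\le1-\nu/2$.
\end{lemma}

\begin{proof}
Write $\phi=\phi_{v_T}$ and $\rho=\rho(v_T)$. The first claim follows from $\rho(v_{T\cup\{i\}})=(1-\nu)\rho+\nu\phi(v_i)$. By \eqref{eq:fourier} and Minkowski's inequality, $a\mapsto\sqrt{\rho-\phi(a)}$ is subadditive. So $\phi\ge\rho/2$ on the $j_0$-fold sumset of $\Pi$, and this sumset has at most $2/\rho$ elements. As $\C$ is torsion-free, it has at least $j_0(|\Pi|-1)$ elements. Thus $|\Pi|\rho\le\rho+2/j_0\le1-\nu/2$.
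\end{proof}

One small set of coordinates serves a whole algebraic family of poor vectors.

\begin{lemma}\label{lem:subvector}
Let $v:\C^p\to\C^n$ be a polynomial map of degree at most $D$, where $p$ may depend on $n$. Let $h\ge\max\{p,\log(nD)\}$, and let $F\subset[n]$ have size at most $n/(2h^3)$. There is $I\subset[n]\setminus F$ with $|I|\le h^8$ such that $\rho(v(z)_I)\le(1-\kappa)^h$ whenever $v(z)$ is $h$-poor.
\end{lemma}

\begin{proof}
Form $I$ in $h$ rounds, each drawing $h^7$ independent uniform indices from $[n]\setminus F$. Fix an $h$-poor $v$, and try to pick one new index in each round. Except with probability $h\exp(-h^4/2)$, we find $T\subset I$ with $|T|\le h$ and $\rho(v_T)\le(1-\kappa)^h$. The existence of such a $T$ depends only on which forms $\eps\cdot v$ vanish, where $\eps\in\{0,\pm1\}^n$ has at most $h$ nonzero entries. By (D5) there are $\exp(O(h^3))$ such patterns, with an absolute implied constant. A union bound finishes the proof.
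\end{proof}

The next lemma takes the place of a net.

\begin{lemma}\label{lem:equations}
Let $X_1,\dots,X_m$ be independent, and let $g_i$ be a polynomial on $\C^p$ of degree at most $D$ determined by $X_1,\dots,X_i$. Let $\Omega\subset\C^p$ be constructible. Suppose that $\P_{X_i}(g_i(z)=0)\le\rho$ for every $z\in\Omega$ and all values of $X_1,\dots,X_{i-1}$. Then the $g_i$ have a common zero in $\Omega$ with probability at most $(1+mD/\rho)^p\rho^m$.
\end{lemma}

\begin{proof}
We show by induction on $m$ that, for irreducible $Y$ of dimension $q$, there is a common zero in $Y\cap\Omega$ with probability at most $\deg Y\,(1+mD/\rho)^q\rho^m$. We may assume that $Y$ meets $\Omega$. Then $g_1$ vanishes on all of $Y$ with probability at most $\rho$. Otherwise it cuts $Y$ into components of dimension $q-1$ and total degree at most $D\deg Y$, and there are none if $q=0$. With $a=1+(m-1)D/\rho$, the probability is therefore at most $\deg Y\,\rho^m\big(a^q+\mathbf 1_{q>0}\,a^{q-1}D/\rho\big)$, which suffices.
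\end{proof}

\subsection{Generic Random Points}
Let $\F\supset\C$ be algebraically closed and let $R\ge2$. A random point $X$ of an irreducible variety $W\subset\F^m$ is \emph{$R$-generic} in $W$ if each polynomial of degree at most $R$ that is not identically zero on $W$ vanishes at $X$ with probability at most $1/R$. In our applications $X$ is linear in finitely many real random variables, so $X\in W$ is an algebraic condition on those variables.

\begin{lemma}\label{lem:pieces}
Let $X$ be a random point of $\F^m$. There are disjoint events determined by $X$, called \emph{pieces}, with the following properties. Their total probability is at least $1-1/R$, and each has probability at least $R^{-5m}$. Conditioned on any piece, $X$ is $R$-generic in some irreducible variety.
\end{lemma}

\begin{proof}
Let $E$ be the part not yet covered, and suppose $\P(E)>1/R$. Choose an irreducible $W$ for which
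\[
\frac{\P(E\cap\{X\in W\})}{\deg W\cdot(2R^2)^{\dim W}}
\]
is at least half the supremum, and make $E\cap\{X\in W\}$ a piece. Comparison with $\F^m$ shows that its probability is at least $(2R)^{-1}(2R^2)^{-m}\ge R^{-5m}$. A polynomial as in the definition cuts $W$ into components of dimension $\dim W-1$ and total degree at most $R\deg W$. By the choice of $W$, these carry at most a fraction $1/R$ of the piece. Now repeat.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $X_1,\dots,X_L$ be independent and $R$-generic in $W_1,\dots,W_L\subset\F^m$. Let $\Lambda_l$ be the span of $W_l-W_l$. Suppose that a subspace $\Lambda$ contains every $\Lambda_l$, while each proper subspace of $\Lambda$ fails to contain at least $m$ of them. Then $\sum X_l$ lies in a fixed coset of $\Lambda$. A polynomial of degree at most $R$ that is not identically zero on this coset vanishes at $\sum X_l$ with probability at most $L/R$.
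\end{lemma}

\begin{proof}
In characteristic zero, the tangent spaces at the smooth points of $W_l$ span $\Lambda_l$. So we can greedily choose a basis of $\Lambda$ consisting of tangent vectors to distinct $W_l$. The addition map from $\prod W_l$ to the coset then has surjective differential at a smooth point, so its image is dense. Pick $w_l\in W_l$ such that the polynomial is nonzero at $\sum w_l$, and replace the $w_l$ by the $X_l$ one at a time.
\end{proof}

\section{Structure of Null-vectors}\label{sec:null}

In this section and the next, $H(t)=M(t)+N_n$, where $N_n$ is a symmetric noise matrix and $M:\C^d\to\C^{n\times n}$ has degree at most $D$. We do not assume that $M(t)$ is symmetric. By conditioning, we may therefore absorb into $M$ the diagonal of the noise, and also the imaginary part of Hermitian noise. A vector is \emph{sparse} if it has at most $\sqrt n$ nonzero coordinates.

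\begin{proposition}\label{prop:null}
Let $\log(nD)\le h\le n^{1/6}$. With probability at least $1-e^{-c'n}$, every nonzero $v$ such that $H(t)v$ is sparse for some $t\in\C^d$ is $h$-poor.
\end{proposition}

\begin{proof}
It suffices to check the definition for sets $T$ with $v_T\ne0$. Indeed, a new index always has $v_i\ne0$, and when $v_T=0$ every such index is new.

Suppose that $T$ has fewer than $n/h^3$ new indices, where $|T|\le h$ and $v_T\ne0$. Let $E$ be the union of $T$, the new indices and the support of $H(t)v$. Then $|E|\le3n/h^3$, so there are $e^{o(n)}$ choices of $T$ and $E$. The set of relations
\[
\mathcal R=\{\eps\in\{0,\pm1,\pm2\}^T:\eps\cdot v_T=0\}
\]
is determined by at most $h$ of its elements that span the others. It therefore has at most $5^{h^2}=e^{o(n)}$ possible values. It determines $\rho_0=\rho(v_T)$, and also a list of $|\Pi|$ vectors $\eps\in\{0,\pm1\}^T$ whose sums $\eps\cdot v_T$ enumerate $\Pi$. By Lemma \ref{lem:periods}, each $i\notin E$ has $v_i=\eps_i\cdot v_T$ for some $\eps_i$ in this list.

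Fix $T$, $E$, $\mathcal R$ and the $\eps_i$. Now $v$ is a linear function of $v_E$. Let $\Omega$ be the set of $(t,v_E)$ for which $v_T$ has exactly the relations $\mathcal R$. Condition on all entries except the $N_{ij}$ with $i\notin E$ and $j\in T$. The equations $(H(t)v)_i=0$, $i\notin E$, are then independent and have degree at most $D+1$. Each holds at a given point of $\Omega$ with probability at most $\rho_0$. Since $\rho_0\ge e^{-h}$, Lemma \ref{lem:equations} bounds the probability of a common solution by
\[
e^{O(h)(d+|E|)}\rho_0^{\,n-|E|}=e^{o(n)}\rho_0^{\,n-|E|}.
\]
There are $|\Pi|^{n-|E|}$ choices of the $\eps_i$. By Lemma \ref{lem:periods}, the total is at most $e^{o(n)}(1-\nu/2)^{n/2}$.
\end{proof}

We deduce a preliminary bound on multiplicities. Recall that a complex symmetric or Hermitian matrix of rank $k$ has an invertible principal submatrix of size $k$.

\begin{corollary}\label{cor:corank}
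Let $D\le\exp(n^{1/8})$. With probability at least $1-\exp(-n^{1/8})$, we have $\dim\ker H(t)\le d+1$ at every $t$ where $H(t)$ is symmetric or Hermitian.
\end{corollary}

\begin{proof}
Suppose the corank is larger at some such $t$. Choose a set $S$ of $d+1$ indices outside an invertible principal submatrix of maximal size. The principal submatrix $H'(t)$ on $S^c$ is singular and has the same rank as $H(t)$. Hence its row space contains the rows of $H(t)$ indexed by $S$, restricted to $S^c$.

Fix $S$, put $h=\lfloor n^{1/7}\rfloor$, and condition on an outcome of $H'$ that satisfies Proposition \ref{prop:null}. Expose the $d+1$ rows in turn. Let $B_i$ be the set of $t$ for which $H'(t)$ is singular and its row space contains the first $i$ rows. We enclose $B_i$ in a variety $Y_i$ of dimension at most $d-i$ and degree at most $(nD)^i$, starting from $Y_0=\C^d$.

Let $Y$ be a component of $Y_i$, and let the rank of $H'$ on $Y$ attain its maximum $k$ at $t_0$. If $H'(t_0)$ is invertible, cut $Y$ by $\det H'$. Otherwise $H'(t_0)$ has an $h$-poor null-vector. Except with probability $(1-\kappa)^h$, appending the next row then creates a minor of size $k+1$ that is nonzero at $t_0$. This minor vanishes on $B_{i+1}\cap Y$, and we cut $Y$ by it.

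If all steps succeed, $B_{d+1}$ is empty. Summing over $S$, the failure probability is at most
\[
n^{d+1}\big(e^{-c'n}+(d+1)(nD)^d(1-\kappa)^h\big)\le\exp(-n^{1/8}).\qedhere
\]
\end{proof}

\section{Structure of Sums of Eigenvectors}\label{sec:eigen}

To handle several eigenvalues together, we must rule out structure that appears only when eigenvectors are added.

\begin{theorem}\label{thm:eigen}
Fix $r\ge1$, put $\gamma_r=5^{-r}/20$, and let $\log(nD)\le h\le n^{\gamma_r}$. With probability at least $1-e^{-c'n}$, the following holds for all $t\in\C^d$ and all distinct $\lambda_1,\dots,\lambda_r\in\C$. If $w_1,\dots,w_r$ are not all zero and each $(H(t)-\lambda_j)w_j$ is sparse, then $w_1+\dots+w_r$ is $h$-poor.
\end{theorem}

\begin{proof}
For $r=1$ this is Proposition \ref{prop:null}, with $\lambda_1$ as an extra parameter. Let $r\ge2$. By induction we may work on the event that the conclusion holds for $r-1$, at both scales $h$ and $h^5$.

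We need one more event. Put $a=\lfloor n/h^2\rfloor$. With probability at least $1-e^{-c'n}$,
\begin{equation}\label{eq:injective}
H(t)_{([a]\cup I)^c,\,[a]}\text{ is injective for all $t$ and all $I$ with $|I|\le\sqrt n$.}
\end{equation}
To see this, fix $I$ and apply Lemma \ref{lem:equations} with $\rho=1-\nu$, the unknowns being $t$ and a nonzero vector of $\C^a$. The bound is $e^{O(n/h)}(1-\nu)^{n/2}$, and there are $e^{o(n)}$ sets $I$.

Suppose that $v=w_1+\dots+w_r$ is not $h$-poor. Then every $w_j$ is nonzero. By Lemma \ref{lem:periods}, $v$ lies in one of a fixed list of at most $4^n3^{hn}$ subspaces of dimension at most $h+n/h^3$. Every nontrivial combination of $w_1,\dots,w_{r-1}$ is $h^5$-poor. So Lemma \ref{lem:subvector} gives a set $I$ with $|I|\le h^{40}\le\sqrt n$ and
\begin{equation}\label{eq:verypoor}
\rho\Big(\sum_{j<r}c_jw_{j,I}\Big)\le\rho_1:=(1-\kappa)^{h^5}\qquad\text{for all }(c_j)\ne0,
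\end{equation}
where $w_{j,I}$ is the restriction of $w_j$ to $I$.

We now eliminate the other coordinates of the $w_j$. Put $H'=H(t)_{I^c,I^c}$ and $Y=H(t)_{I^c,I}$. The vectors $y_j=(H'-\lambda_j)w_{j,I^c}+Yw_{j,I}$ are sparse. With $P(x)=\prod_j(x-\lambda_j)$ and $P_j(x)=P(x)/(x-\lambda_j)$, we obtain
\begin{equation}\label{eq:eliminate}
P(H')v_{I^c}+\sum_{j=1}^rP_j(H')\big(Yw_{j,I}-y_j\big)=0.
\end{equation}
Fix $I$, the supports of the $y_j$ and the subspace containing $v$. The unknown $z=(t,(\lambda_j),v,(w_{j,I}),(y_j))$ then ranges over a space of dimension $O(n/h^3)$. Let $A=[a]\setminus I$, and condition on all entries except the vectors $X_i=(N_{ik})_{k\in I}$ for $i\in A$. Equation \eqref{eq:eliminate} takes the form
\begin{equation}\label{eq:system}
\sum_{i\in A}\sum_{j=1}^r(X_i\cdot w_{j,I})\,\psi_{ij}(z)=b(z),\qquad \psi_{ij}=P_j(H')e_i.
\end{equation}
Here $b$ and the $\psi_{ij}$ are polynomial in $z$, have degree $O(D)$, and do not involve the $X_i$.

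The $P_j$ span the polynomials of degree less than $r$. So at our solution the span of the $\psi_{ij}$ contains $e_i$ and $H'e_i$ for all $i\in A$. These $2|A|$ vectors are independent by \eqref{eq:injective}. List the $\psi_{ij}$ by decreasing $i$, and for equal $i$ by decreasing $j$. Select each vector that is independent of its predecessors. At most $|A|$ selected vectors have $j=r$. Hence there is a set $A'$ of at least $|A|/r$ indices $i$ for which some $\psi_{i,j(i)}$ with $j(i)<r$ is selected.

Order the coordinates so that all leading minors of the matrix of selected vectors are nonzero. For $i\in A'$, take the leading minor whose last column is $\psi_{i,j(i)}$, and regard it as a linear functional $\varphi_i$ of that column. At our solution $\varphi_i(\psi_{i,j(i)})\ne0$, while $\varphi_i$ annihilates $\psi_{ir}$ and all $\psi_{i'j}$ with $i'>i$. Applying $\varphi_i$ to \eqref{eq:system} gives
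\[
g_i(z):=X_i\cdot\sum_{j<r}\varphi_i(\psi_{ij})w_{j,I}+\varphi_i\Big(\sum_{i'\in A,\ i'<i}\ \sum_{j=1}^r(X_{i'}\cdot w_{j,I})\psi_{i'j}-b\Big)=0.
\]

Fix also the selected pairs, the $j(i)$ and the order of the coordinates. Then $g_i$ is a polynomial in $z$ of degree $O(nD)$, determined by the $X_{i'}$ with $i'\le i$. Let $\Omega$ be the set of $z$ that satisfy \eqref{eq:verypoor} and have $\varphi_i(\psi_{i,j(i)})\ne0$ for all $i\in A'$. For $z\in\Omega$ we have $\P_{X_i}(g_i(z)=0)\le\rho_1$. After conditioning on the $X_i$ with $i\notin A'$, Lemma \ref{lem:equations} bounds the probability of a solution in $\Omega$ by
\[
\exp\big(O(h^5\cdot n/h^3)-\kappa h^5|A|/r\big)\le\exp(-c'h^3n).
\]
All the choices we fixed number $e^{O(hn)}$, since $n!\le e^{hn}$. A union bound completes the proof.
\end{proof}

\section{Critical Zeros of Random Quadratics}\label{sec:sard}

In this section $x$ is a finite family of independent random variables, each distributed as $\xi$ or $-\xi$. The following definition expresses that a quadratic is not an algebraic function of a few linear forms.

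\begin{definition}
A polynomial $g(x)$ of degree at most two is \emph{$h$-free} on a set $B$ of variables if the following holds after arbitrary complex values are given to the other variables. For every affine map $\ell:\C^B\to\C^h$ and every polynomial $P$ on $\C^h\times\C$ of degree at most $e^h$,
\[
\P\big(P(\ell(x),g(x))=0\ \text{ and }\ P(\ell(x),\cdot)\not\equiv0\big)\le e^{-h}.
\]
\end{definition}

\begin{lemma}\label{lem:free}
Let $h$ be large, and let $B$ be the disjoint union of $J,J_1,\dots,J_{h+1}$, where $|J|=h^3$. Suppose that the Hessian $Q$ of $g$ satisfies $\rho((Qy)_{J_l})\le\exp(-h^5)$ for every $l$ and every nonzero $y$ supported on $J$. Then $g$ is $h$-free on $B$.
\end{lemma}

\begin{proof}
Write $x_B=(y,z)$ with $y=x_J$, and write $\ell=\ell'(y)+\ell''(z)$. Let $\alpha$ be the probability to be bounded. Take independent copies $y^0,\dots,y^{h+1}$ of $y$. By Jensen's inequality, the event holds for all the $(y^i,z)$ with probability at least $\alpha^{h+2}$.

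A vector in a given affine subspace of dimension at most $h$ is determined by a suitable set of $h$ coordinates. So the differences $y^i-y^0$, $i\ge1$, are linearly independent except with probability $(h+1)(1-\nu)^{h^3-h}$. Fix $y^i$ for which they are.

Consider the points $(a,g_0,\dots,g_{h+1})\in\C^h\times\C^{h+2}$ such that $P(a+\ell'(y^i),g_i)=0$ and $P(a+\ell'(y^i),\cdot)\not\equiv0$ for all $i$. There are finitely many above each $a$, so their closure has dimension at most $h$. The closure is a union of components of the zero set of the $h+2$ equations, so its degree is at most $e^{h(h+2)}\le R:=\exp(h^3)$. By (D2) and (D3), some nonzero polynomial of degree at most $R$ vanishes at $(g_i-g_0)_{i=1}^{h+1}$ for all these points.

On our event, this polynomial vanishes at the vector $(g(y^i,z)-g(y^0,z))_{i=1}^{h+1}$. That vector is a constant plus $X_1+\dots+X_{h+1}$, where
\[
X_l=\big((Q(y^i-y^0))_{J_l}\cdot z_{J_l}\big)_{i=1}^{h+1}.
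\]
Each $X_l$ lies in a given affine hyperplane with probability at most $\exp(-h^5)<R^{-5(h+1)}$. So no piece from Lemma \ref{lem:pieces} lies in a hyperplane, and Lemma \ref{lem:sums} applies with $\Lambda=\C^{h+1}$. The polynomial therefore vanishes with probability at most $2(h+1)/R$. Altogether $\alpha^{h+2}\le\exp(-c'h^3)$, which gives $\alpha\le e^{-h}$.
\end{proof}

Let $f(x,u)$ be a polynomial of degree at most two in $x$ and at most $D$ in $u\in\C^p$. Let $\Omega\subset\C^p$ be Zariski open. The set of \emph{critical zeros} of $f$ on a variety $U\subset\C^p$ is
\[
Z_U(x)=\{u\in U\cap\Omega:\ f(x,u)=0,\ d_uf(x,u)|_{T_uU}=0\}.
\]
If $U'\subset U$, then $Z_U(x)\cap U'\subset Z_{U'}(x)$. The next theorem is our substitute for Sard's theorem.

\begin{theorem}\label{thm:sard}
For each $p$ there is $C$ with the following property. Suppose we are given disjoint sets of variables, called \emph{blocks}, with $h_q$ blocks of \emph{level} $q$ for each $0\le q\le p$. Assume that
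\begin{enumerate}[(i)]
\item $f(\cdot,u)$ is $h_q$-free on each block of level $q$, for every $u\in\Omega$;
\item $h_q\ge m_q^3$, where $m_q$ is the number of variables in the blocks of level less than $q$.
\end{enumerate}
Let $\Delta\ge\max\{2,D,h_p\}$ be an integer with $\Delta^C\le\exp(h_0)$. Then $\P(Z_U(x)\ne\emptyset)\le1/\Delta$ for every variety $U$ of degree at most $\Delta$.
\end{theorem}

\begin{proof}
We prove the following by induction on $q$. There is $C_q$ such that, if $\Delta\ge\max\{2,D,h_p\}$ and $\Delta^{C_q}\le\exp(h_0)$, then $\P(Z_U(x)\ne\emptyset)\le\Delta^{-2}$ for every irreducible $U$ of dimension at most $q$ and degree at most $\Delta$. Here only the blocks of level at most $q$ are random, and the other variables are fixed arbitrarily. Summing over components then gives the theorem.

For $q=0$, apply freeness with $P(\ell,g)=g$. Let $q\ge1$. We may assume that $\dim U=q$ and that $U$ meets $\Omega$. Implied constants depend only on $p$, and $C_q$ is chosen last. In particular $h_0$ and $\Delta$ are large, and $R:=\exp(h_0)$ exceeds each fixed power of $\Delta$ that occurs below.

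Write $x=(y,z)$, where $y$ consists of the $m_q$ variables of lower level and $z$ of the $L=h_q\le\Delta$ blocks of level $q$. Blocks are nonempty, so $m_q\ge h_0$. The induction hypothesis, applied with a power of $\Delta$, gives for each fixed $z$
\begin{equation}\label{eq:IH}
\P_y\big(Z_{U'}(y,z)\ne\emptyset\big)\le\Delta^{-3}\qquad\text{if }\dim U'<q\text{ and }\deg U'\le\Delta^{O(1)}.
\end{equation}
An infinite constructible set meets almost every affine hyperplane. Averaging \eqref{eq:IH} over hyperplane sections of $U$ shows that $Z_U(x)$ is infinite with probability at most $\Delta^{-3}$. Let $Z(y,z)$ be $Z_U(x)$ when that set is finite, and let it be empty otherwise. It remains to show that $\P(Z(y,z)\ne\emptyset)=O(\Delta^{-3})$.

\medskip\noindent\emph{Step 1: the linear forms.}
Apply Lemma \ref{lem:chart} to $U$, say with local coordinates $u_1,\dots,u_q$. Let $f_0=f$, and let $f_1,\dots,f_q$ be the derivatives of $f$ along the resulting vector fields. They have degree at most $D'=(p+1)\Delta$ in $u$. Write
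\[
f_i(y,z,u)=b_i(z,u)+y\cdot w_i(z,u)+a_i(y,u),\qquad b_i(z,u)=f_i(0,z,u),
\]
where $w_i$ is linear in $z$. Let $\F$ be the algebraic closure of the function field of $U$, and put $m=(q+1)m_q$. Then $w(z)=(w_0,\dots,w_q)\in\F^m$ is a sum of $L$ independent vectors, one from each block. Note that $m^2<L$ by (ii).

Apply Lemma \ref{lem:pieces} to each summand. At a cost of $L/R$ in probability, condition on one piece for each block. Let $\Lambda_1,\dots,\Lambda_L$ be as in Lemma \ref{lem:sums}, and choose a subspace $\Lambda\subset\F^m$ that minimizes
\[
m\dim\Lambda+\#\{l:\Lambda_l\not\subset\Lambda\}.
\]
Call block $l$ \emph{active} if $\Lambda_l\subset\Lambda$. Comparison with $\F^m$ shows that at most $m^2$ blocks are inactive, so some block is active. Condition on the values of the inactive blocks. By minimality, the active blocks satisfy the hypothesis of Lemma \ref{lem:sums}.

Let $k=\dim\Lambda$, and choose $k$ coordinates $\omega$ of $w$ that parametrize the coset of $\Lambda$ containing $w(z)$. Then
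\begin{equation}\label{eq:generic}
\P\big(P(\omega(z))=0\big)\le L/R\quad\text{for every nonzero polynomial $P$ over $\F$ of degree at most $R$.}
\end{equation}
Taking $P$ linear shows that the values of $w(z)$ affinely span the coset. These values are vectors of polynomials of degree at most $D'$ in $u$. By Cramer's rule there are polynomials $\delta(u)$ and $\Phi_i(u,\omega)$ of degree $\Delta^{O(1)}$, with $\delta\not\equiv0$ on $U$, such that $\delta w_i=\Phi_i(u,\omega)$ on the coset.

Put $\W_0=U\times\C^k\times\C^{q+1}$, and define
\[
\Gamma_z(u)=\big(u,\omega(z,u),b(z,u)\big)\in\W_0,\qquad
F_i^y(u,\omega,b)=\delta(u)\big(b_i+a_i(y,u)\big)+y\cdot\Phi_i(u,\omega).
\]
The map $\Gamma_z$ does not depend on $y$, the polynomials $F^y_i$ do not depend on the active blocks, and
\[
F_i^y\circ\Gamma_z=\delta f_i\quad\text{on }U.
\]

\medskip\noindent\emph{Step 2: the use of freeness.}
Call an irreducible $\W\subset\W_0$ \emph{dominant} if its projection to the coordinates $(u,\omega,b_0)$ is dense in $U\times\C^{k+1}$. We claim that if $\W$ is not dominant and $\deg\W\le R$, then
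\begin{equation}\label{eq:nondominant}
\P\big(\Gamma_z(U)\subset\W\big)\le(L+1)/R.
\end{equation}
By (D2) and (D3), some $P(u,\omega,b_0)$ of degree at most $R$ vanishes on $\W$ but not on $U\times\C^{k+1}$. Let $P_*(u,\omega)$ be a coefficient of a power of $b_0$ that is not identically zero on $U\times\C^k$. By \eqref{eq:generic}, $P_*\circ\Gamma_z\not\equiv0$ on $U$ except with probability $L/R$.

Fix $u_0\in U\cap\Omega$, and apply freeness on one active block with $\ell=\omega(\cdot,u_0)$. That block was conditioned on an event of probability at least $R^{-5m}$, so
\[
\P\big(P(\Gamma_z(u_0))=0,\ P_*(\Gamma_z(u_0))\ne0\big)\le\exp(-h_q)R^{5m}\le1/R.
\]
The last inequality holds because $h_q\ge m_q^3$ and $m_q\ge h_0$. Now average over $u_0$, drawn from a density on a chart of $U\cap\Omega$. A polynomial that is not identically zero on $U$ is almost surely nonzero at $u_0$, and \eqref{eq:nondominant} follows.

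\medskip\noindent\emph{Step 3: isolated critical zeros have codimension $q+1$.}
Let $\W$ be dominant. Apply Lemma \ref{lem:chart} to $\W$, with local coordinates that include $u_1,\dots,u_q$, $\omega$ and $b_0$. Put $\delta^*=\delta\,\delta_U\delta_\W$, which is not identically zero on $\W$. Where $\delta^*\ne0$, the variety $\W$ is smooth, and $F_0^y$ has nonzero differential on it because $\partial F_0^y/\partial b_0=\delta$.

The components $A$ of $\W\cap\{F_0^y=\dots=F_q^y=0\}$ have codimension at most $q+1$ in $\W$. Let $\Sigma(\W,y)$ be the union of those of codimension $q+1$, together with the sets $A\cap\{\delta_A=0\}$ for those of codimension $q$. It is empty or of pure codimension $q+1$, and its degree is at most $(\Delta\deg\W)^{O(1)}$. We claim that
\begin{equation}\label{eq:sigma}
\Gamma_z(U)\subset\W\quad\Longrightarrow\quad\Gamma_z\big(Z(y,z)\big)\subset\Sigma(\W,y)\cup\{\delta^*=0\}.
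\end{equation}

Suppose that $u\in Z(y,z)$ violates this, and let $A$ be a component through $\Gamma_z(u)$. If $A$ has codimension less than $q$, then $\Gamma_z^{-1}(A)$ has positive dimension at $u$, since $\W$ is smooth at $\Gamma_z(u)$. Near $u$ this set consists of critical zeros, contrary to finiteness.

Otherwise $A$ has codimension $q$ and is smooth at $\Gamma_z(u)$. Since $dF_0^y\ne0$, its ideal in $\W$ is locally generated by $F_0^y$ and $q-1$ other holomorphic functions. Choose a non-constant holomorphic arc in $U$ through $u$ on which the pullbacks of these $q-1$ functions vanish. Every $F_i^y$ lies in the ideal, so along the arc each $f_i$ is a holomorphic multiple of $f$. Our vector fields span the tangent space of $U$ near $u$. Hence $f$ satisfies a linear differential equation $\dot f=\alpha f$ along the arc, with $\alpha$ holomorphic. It vanishes at $u$, so $f$ and all the $f_i$ vanish along the arc. This again contradicts finiteness, and \eqref{eq:sigma} is proved.

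\medskip\noindent\emph{Step 4: interpolation.}
For a large integer constant $K$, define
\[
\Delta_0=\Delta,\qquad R_j=\Delta_j^K,\qquad s_j=\Delta^{q+4}R_j^q,\qquad \Delta_{j+1}=2R_j\Delta_j\qquad(0\le j\le q).
\]
All of these are $\Delta^{O(1)}$. Fix any values $y^1,y^2,\dots$ of $y$.

Let $\W$ be dominant with $\deg\W\le\Delta_j$, and let $n'=\dim\W$, so that $q+1\le n'=O(\Delta)$. By (D4), the polynomials of degree at most $R_j$ on $\W$ form a space of dimension at least $\binom{R_j+n'}{n'}$. Vanishing on $\Sigma(\W,y^i)$ for all $1\le i\le s_j$ imposes at most
\[
s_j\Delta_j^{O(1)}\binom{R_j+n'-q-1}{n'-q-1}\le s_j\Delta_j^{O(1)}\Big(\frac{n'}{R_j}\Big)^{q+1}\binom{R_j+n'}{n'}\le\frac{\Delta_j^{O(1)}}{R_j}\binom{R_j+n'}{n'}
\]
linear conditions. For large $K$ there is therefore a solution that is not identically zero on $\W$. Let $P_\W$ be its product with $\delta^*$. This has degree at most $2R_j$.

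Put $\mathcal L_0=\{\W_0\}$. Let $\mathcal L_{j+1}$ consist of the components of $\W\cap\{P_\W=0\}$ for all dominant $\W\in\mathcal L_j$. The members of $\mathcal L_j$ have codimension $j$ in $\W_0$ and total degree at most $\Delta_j$. By dimension, no member of $\mathcal L_{q+1}$ is dominant.

By \eqref{eq:nondominant}, except with probability $\Delta^{O(1)}/R\le\Delta^{-3}$, the irreducible set $\Gamma_z(U)$ lies in no non-dominant member of these lists. Take the largest $j$ for which it lies in some $\W\in\mathcal L_j$. Then $j\le q$, and $P_\W\circ\Gamma_z$ is not identically zero on $U$. By \eqref{eq:sigma} the following event holds.
\begin{quote}
$\mathcal G$: for some $j\le q$, a polynomial of degree at most $2R_jD'$, not identically zero on $U$, vanishes on $Z(y^i,z)$ for all $1\le i\le s_j$.
\end{quote}
This event does not refer to the choices made in Step 1. We may thus remove that conditioning, and conclude that $\P_z(\mathcal G)\ge1-2\Delta^{-3}$ for all $y^1,y^2,\dots$.

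\medskip\noindent\emph{Step 5: a fresh sample.}
Now let $y^0,y^1,\dots$ be independent copies of $y$. Let $\mathcal P_j$ be the space of polynomials of degree at most $2R_jD'$ on $U$. By (D4), its dimension is $O(\Delta^{q+1}R_j^q)$. For $0\le i\le s_j$, let $E_i\subset\mathcal P_j^*$ be spanned by the evaluations at the points of $Z(y^i,z)$.

At most $\dim\mathcal P_j$ of the $E_i$ are not contained in the sum of the others. By exchangeability, $E_0$ is one of them with probability at most $\dim\mathcal P_j/s_j=O(\Delta^{-3})$. So, except with probability $O(\Delta^{-3})$, the event $\mathcal G$ holds and every polynomial that witnesses it also vanishes on $Z(y^0,z)$.

Condition on values of $z,y^1,y^2,\dots$ for which $\mathcal G$ holds, and choose a witness. Its zero set $U'\subset U$ has dimension less than $q$ and degree $\Delta^{O(1)}$, and it does not depend on $y^0$. By \eqref{eq:IH}, it meets $Z(y^0,z)$ with probability at most $\Delta^{-3}$. Hence $\P(Z(y^0,z)\ne\emptyset)=O(\Delta^{-3})$, which completes the induction.
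\end{proof}

\section{Eigenvalue Crossings}

\begin{proof}[Proof of Theorem \ref{thm:trans}]
Let $\gamma>0$ be small in terms of $d$ and $r$, and let all the given degrees be at most $D=\exp(n^{\gamma/3})$. We first prove that \eqref{eq:trans} is onto in the symmetric case. By Corollary \ref{cor:corank}, we need only consider points at which every $K_j(t)$ has dimension at most $d+1$.

\medskip\noindent\emph{Reduction to a critical zero.}
Suppose that \eqref{eq:trans} is not onto at an admissible $t$. A complex symmetric tensor on $K_j(t)$ is a sum of at most $d+1$ squares. Hence there are $w_{j\alpha}\in K_j(t)$, $\alpha\le d+1$, such that the matrices $\theta_j=\sum_\alpha w_{j\alpha}w_{j\alpha}^T$ are not all zero and
\begin{equation}\label{eq:witness}
\sum_{j,\alpha}w_{j\alpha}^T\,\partial_\tau H_j(t)\,w_{j\alpha}=0\qquad\text{for all }\tau\in T_tV.
\end{equation}
Choose $a,b\in[n]$, possibly equal, with $(\theta_j)_{ba}\ne0$ for some $j$. Put $S=\{a,b\}$. The principal submatrix of $H_j(t)$ on $S^c$ has corank at most $d+3$. So there is $S_j\supset S$ with $|S_j|\le d+5$ such that the principal submatrix on $S_j^c$ is invertible. There are $n^{O(1)}$ choices of $a$, $b$ and the $S_j$, and we fix one.

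Let $G_j(t)$ be the inverse of the submatrix of $H_j(t)$ on $S_j^c$, and let $\pi(t)$ be the product of the $r$ corresponding determinants. The Schur complements are
\[
C_j(t)=(H_j)_{S_j,S_j}-(H_j)_{S_j,S_j^c}\,G_j\,(H_j)_{S_j^c,S_j}.
\]
Let $x$ consist of the entries $N_{ia}$ and $N_{ib}$ with $i\notin\bigcup_jS_j$, and condition on all other entries. This fixes $\pi$ and the $G_j$. For $u=(t,(\eta_{j\alpha}))$ with $\eta_{j\alpha}\in\C^{S_j}$, put
\[
f(x,u)=\pi(t)\sum_{j,\alpha}\eta_{j\alpha}^TC_j(t)\,\eta_{j\alpha},\qquad c_j(u)=\sum_\alpha(\eta_{j\alpha})_b(\eta_{j\alpha})_a.
\]
Then $f$ is a polynomial of degree at most two in $x$ and $O(nD)$ in $u$, and $u$ has $p=O_{d,r}(1)$ coordinates. Let $U=\{u:t\in V\}$. Let $\Omega$ be the open set on which $\pi\ne0$, the $\lambda_j$ are distinct and the $c_j$ are not all zero.

At the bad point take $\eta_{j\alpha}=(w_{j\alpha})_{S_j}$. Since $H_jw_{j\alpha}=0$, we have
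\[
C_j\eta_{j\alpha}=0,\qquad \eta_{j\alpha}^T\,\partial_\tau C_j\,\eta_{j\alpha}=w_{j\alpha}^T\,\partial_\tau H_j\,w_{j\alpha}.
\]
By \eqref{eq:witness}, this point lies in $Z_U(x)$.

\medskip\noindent\emph{Construction of the blocks.}
Put $h_0=\lfloor n^\gamma\rfloor$ and $h_{q+1}=h_q^{156}$. Take $\gamma$ so small that $h_p^{100}\le n^{\gamma_r}$. Except with probability $e^{-c'n}$, the principal submatrix of $M(t)+N_n$ on $S^c$ satisfies Theorem \ref{thm:eigen} at all the scales $h_q^6$, $q\le p$. This event does not involve $x$.

We build the blocks one at a time, using indices outside $\bigcup_jS_j$ that have not been used before. For a block of level $q$, write $h=h_q$ and choose any set $J$ of $h^3$ such indices. For $y\in\C^J$ put
\[
v(u,y)=\pi(t)\sum_jc_j(u)\,G_j(t)y\in\C^{S^c},
\]
where vectors are padded with zeros. This is a polynomial map of degree $O(nD)$ in $p+h^3$ variables. The vector $(H_j)_{S^c,S^c}G_jy$ is supported on $J\cup S_j$, so it is sparse. By Theorem \ref{thm:eigen}, $v(u,y)$ is $h^6$-poor whenever $u\in\Omega$ and $y\ne0$.

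Applying Lemma \ref{lem:subvector} repeatedly, we find disjoint unused sets $J_1,\dots,J_{h+1}$ of size at most $h^{48}$ such that
\begin{equation}\label{eq:blocks}
\rho\big(v(u,y)_{J_l}\big)\le(1-\kappa)^{h^6}\le\exp(-8h^5)\qquad(u\in\Omega,\ y\ne0).
\end{equation}
The block consists of the variables $N_{ia}$ for $i\in J$ and $N_{ib}$ for $i\in\bigcup_lJ_l$. If $y$ is placed on the first group, the Hessian of $f(\cdot,u)$ sends it to a vector equal to $-2v(u,y)$ on the second group. By Lemma \ref{lem:free}, $f(\cdot,u)$ is $h$-free on the block.

The blocks of level at most $q$ use at most $h_q^{52}$ variables. This verifies hypothesis (ii) of Theorem \ref{thm:sard}, and also the bound on the forbidden set in Lemma \ref{lem:subvector}. Apply Theorem \ref{thm:sard} with $\Delta=\lceil\exp(n^{\gamma/2})\rceil$. Summing over the choices of $a$, $b$ and the $S_j$, surjectivity fails with probability at most $n^{O(1)}\exp(-n^{\gamma/2})$.

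\medskip\noindent\emph{The Hermitian case.}
A nonzero functional on the sesquilinear forms gives \eqref{eq:witness} with $\tilde w_{j\alpha}^T$ on the left, where $\tilde w_{j\alpha}^TH_j(t)=0$. We take $\theta_j=\sum_\alpha\tilde w_{j\alpha}w_{j\alpha}^T$, add parameters $\tilde\eta_{j\alpha}$ to $u$, and set
\[
f=\pi\sum_{j,\alpha}\tilde\eta_{j\alpha}^TC_j\,\eta_{j\alpha},\qquad c_j=\sum_\alpha(\tilde\eta_{j\alpha})_b(\eta_{j\alpha})_a.
\]
The variables $x$ are now the real and imaginary parts of the same entries. A bad point is a critical zero as before.

A block consists of $\operatorname{Re}N_{ia}$ for $i\in J$, and both parts of $N_{ib}$ for $i\in\bigcup_lJ_l$. The terms of $f$ that couple the first group $y$ to $N_{ib}$ are $-v_i\overline{N_{ib}}-v_i'N_{ib}$, where $v=v(u,y)$ and $v'$ is some other vector. So the Hessian sends $y$ to $-(v+v')$ on the real parts and to $\sqrt{-1}\,(v-v')$ on the imaginary parts. By Lemma \ref{lem:rho}(b) and \eqref{eq:blocks}, on each $J_l$ one of these two vectors has $\rho\le\exp(-h^5)$. Thus Lemma \ref{lem:free} applies, and the rest is unchanged.

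\medskip\noindent\emph{The dimension bound.}
Apply Lemma \ref{lem:chart} to the components $W$ of $V$, then to the components of each $W\cap\{\delta_W=0\}$, and so on. This gives irreducible subvarieties of total degree $D^{O(1)}$ such that every point of $V$ is a smooth point of one of them. The argument above applies to each of them, since $D^{O(1)}\le\Delta$. At a smooth point the tangent space has dimension at most $\dim V$, so surjectivity gives the stated inequality. The total failure probability is at most $(nD)^{O(1)}\exp(-n^{\gamma/2})$, and we may take $c=\gamma/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:cross}]
Apply Theorem \ref{thm:trans} for each $r\le p+1$, with $t=(s,\lambda_1,\dots,\lambda_r)$ and $V=\C^{p+r}$. Any $r\le p+1$ distinct eigenvalues then satisfy $\sum_j\beta(k_j)\le p+r$. So there cannot be $p+1$ multiple eigenvalues. Applying the inequality to all the multiple eigenvalues gives \eqref{eq:count}.

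Let $\lambda_1,\dots,\lambda_r$ be the multiple eigenvalues at $s_0$. A nearby $s$ has the same list of multiplicities exactly when none of them splits. In the variables $(s,\lambda)$, this says that $r$ Schur complements, of sizes $k_1,\dots,k_r$, vanish. The differential of this real system has \eqref{eq:trans} as its complexification, so it is onto. The solutions therefore form a manifold of dimension $p+r-\sum_j\beta(k_j)$. On it, $\lambda_j$ is the mean of a cluster of eigenvalues, which is a smooth function of $s$. Projection to $s$ is thus an embedding, and Theorem \ref{thm:main} follows.

Part (a) of the corollary is immediate from \eqref{eq:count}. In part (b), \eqref{eq:count} permits only a single double eigenvalue. The set where one occurs is discrete and semialgebraic, hence finite. Let $K$ be the eigenspace at such a point $s_0$. The map \eqref{eq:trans} is bijective there, so $\partial_\tau M(s_0)|_K$ is not scalar for any real $\tau\ne0$. By first-order perturbation theory, the gap at $s_0+\tau$ is the gap of this $2\times2$ matrix plus $O(|\tau|^2)$. It is therefore of order $|\tau|$.
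\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relations}]
Simplicity is the case $p=0$ of Theorem \ref{thm:main}. Apply Theorem \ref{thm:trans} with $M$ constant, $V=\{P=0\}\subset\C^r$, and the coordinate functions as the $\lambda_j$. A tuple of distinct eigenvalues in $V$ would give $r\le\dim V\le r-1$. For the last assertion, use the polynomials $\lambda_1-\lambda_2-\lambda_3+\lambda_4$, $\lambda_1-2\lambda_2+\lambda_3$ and $\lambda_1+\lambda_2$.
\end{proof}

\end{document}
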